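\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\err}{err}

\title{The trade-off between privacy and convergence rate\\ in multi-agent optimization with coupling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ agents that minimize a sum of convex costs under $p$ coupling constraints, each involving at most $s$ agents. Every local problem is a publicly known function of $b$ private bits, which are uniform and independent across agents. The agents broadcast arbitrary messages for $K$ rounds, and their loss of privacy is the information that the messages carry about these bits.
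We give a protocol that exchanges only price estimates, has a leakage bound independent of $b$, and guarantees an expected error arbitrarily close to $RG\sqrt{m(1-1/s)}/(K+1)$. Here $G$ bounds each agent's contribution to the constraints and $R$ weighs their violation. The protocol uses unrestricted computation; for $s=2$, a proximal scheme achieves the same bound.
We then construct linear programs on which this error can be beaten only if, with positive probability, some agent reveals all but $O(\log b)$ of its bits.
Finally, we allow a total leakage of $\alpha(m-1)b$ bits, $0<\alpha\le1$. For fixed $m$ and $K\ge2$, and $b\to\infty$ with $\log b\ll p\ll b$, the optimal worst-case error tends to $(1-\alpha)RG\sqrt{m/2}/(K+1)$ if $s=2$, and is asymptotically within a factor $\sqrt2$ of this value for every $s$.
\end{abstract}

\section{Introduction}
This paper concerns networks of cooperating agents that have separate decisions, costs and local constraints, and that interact through a few shared resources.

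Such a problem can be solved at once if the agents publish their data. Privacy is one of the main reasons for running a long sequence of price exchanges instead. Falsone, Margellos, Garatti and Prandini \cite{FMGP} proposed a dual decomposition scheme of this kind for time-varying networks. They proved its convergence, argued that it offers maximum privacy because only dual variables are communicated, and left the analysis of its rate for future work.

Their discussion leads to a question about all schemes. How fast can a private method be, and how much faster can the agents go if they give up part of their privacy? One might expect a summary of each local problem, accurate but far from complete, to save many iterations.

We answer the question in a model with independent private data, broadcast rounds and an observer of all messages. The answer is a worst-case one, in the regime where the number $b$ of private bits per agent is large and the number $p$ of coupling constraints satisfies $\log b\ll p\ll b$. Summaries turn out to be of no use. Any improvement on a protocol that exchanges prices of finite precision requires that some agent be \emph{exposed} with positive probability, meaning that the observer can narrow its $2^b$ possible data down to polynomially many. To reduce the error by a large factor, all the agents but one must leak nearly everything. If each constraint involves two agents, we find the whole trade-off curve. It is a straight line, attained by a lottery between price exchange and full disclosure.

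These results relate to earlier work as follows; see also Table~\ref{tab}.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & \cite{FMGP} & \cite{HTP} & \cite{AS} & This paper\\ \midrule
Notion of privacy & informal & DP & none & MI\\
Lower bound for many rounds & no & no & span-type methods & all protocols\\
Necessary disclosure quantified & no & no & no & yes\\
Optimal constant in the rate & no & no & no & $s=2$, or $\alpha\to0$\\ \bottomrule
\end{tabular}
\caption{Relation to earlier work. DP is differential privacy, MI is mutual information, $s$ is the number of agents per constraint, and $\alpha$ is the normalized leakage.}
\label{tab}
\end{table}

Convergence rates for coupled problems have been studied in, e.g., \cite{NOS,YRK}. The closest lower bound is due to Arjevani and Shamir \cite{AS}, who show that error $\varepsilon$ needs $\Omega(1/\varepsilon)$ rounds in nonsmooth distributed optimization. Like the bounds in \cite{SBB,YRK}, it restricts the operations of the algorithm, and \cite{AS} asks for multi-round bounds without such a restriction. Bounds on the number of transmitted bits appear in \cite{TL,AKZ}. The main differences are:
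\begin{itemize}
\item[a.] our lower bound restricts neither the computations nor the length of the messages;
\item[b.] it shows that almost all of the private data can be recovered from the messages, and it does so for many agents at once;
\item[c.] our upper bound for independent data grows as $\sqrt m$ even if all agents share all resources. With correlated data, growth proportional to $m$ is unavoidable unless someone is exposed.
\end{itemize}

On the side of privacy, \cite{HTP,HE} bound the accuracy of particular differentially private schemes, and \cite{SPCZ} characterizes a trade-off among accuracy, transmitted bits and differential privacy in stochastic optimization. The need for interaction under local differential privacy is studied in \cite{STU,JMR}. Compared with these works:
\begin{itemize}
\item[d.] our lower bound needs a much weaker privacy requirement, since it persists when only $O(\log b)$ of the $b$ bits stay hidden;
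\item[e.] we cover the entire range from negligible to full disclosure.
\end{itemize}

The proofs build on several known ideas. Our protocol is a quantized version of the exchange of conditional expectations in \cite{Aum,GP}, whose speed was analyzed through martingale increments by Aaronson \cite{Aar}. The hard instances combine the alternating chain of \cite{AS} with pointer chasing \cite{NW}. Proposition~\ref{prop:chain} adapts the alternating extraction argument of Dziembowski and Pietrzak \cite{DP} to unbounded messages and to a random set of exposed agents.

Section~\ref{sec:problem} describes the model, the algorithm and the results. Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Distributed constrained optimization with private data}\label{sec:problem}
\subsection{Problem statement and proposed solution}
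Agent $i$, $i=1,\dots,m$, with $m\ge2$, holds private data $\theta_i\in\{0,1\}^b$. A publicly known \emph{family} of problems assigns to each value of $\theta_i$ a set $X_i\subseteq\bR^{n_i}$ and functions $f_i:\bR^{n_i}\to\bR$ and $g_i:\bR^{n_i}\to\bR^p$. We omit their dependence on $\theta_i$ from the notation. For $\theta=(\theta_1,\dots,\theta_m)$ the agents face the program
\begin{equation*}
\cP(\theta):\quad \min_{\{x_i\in X_i\}_{i=1}^m}\ \sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^m g_i(x_i)\le0 .
\end{equation*}
Let $f^\star$ be its value and fix a minimizer $x^\star(\theta)$. Norms are Euclidean, $\log$ is in base two, and $[\,\cdot\,]_+$ is the componentwise positive part. Given $R>0$, put $\Lambda=\{\lambda\in\bR^p_+:\norm\lambda\le R\}$ and
\begin{align*}
L(x,\lambda)&=\sum_i f_i(x_i)+\lambda^\top\sum_i g_i(x_i),\\
\err(x)&=\max_{\lambda\in\Lambda}L(x,\lambda)-f^\star=\sum_i f_i(x_i)-f^\star+R\Big\|\Big[\sum_i g_i(x_i)\Big]_+\Big\| .
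\end{align*}

In a \emph{$K$-round protocol} there are a common random seed $\omega_0$ and private seeds $\omega_1,\dots,\omega_m$, independent of each other and of $\theta$. In round $k=1,\dots,K$, agent $i$ broadcasts a message $M_i(k)$, which is a measurable function of $\theta_i,\omega_i,\omega_0$ and the messages of earlier rounds. After round $K$ it selects $\hat x_i\in X_i$ using everything it knows. Seeds and messages take values in arbitrary standard Borel spaces, and the protocol may depend on the family.

The \emph{transcript} $\cT$ consists of $\omega_0$ and all messages. The \emph{leakage} is the sum of mutual informations $\sum_i I(\theta_i;\cT)$. We also use a notion that refers to a single run. Let $q_i(\cdot\mid\cT)$ be the conditional law of $\theta_i$ given $\cT$. Agent $i$ is \emph{$h$-exposed} if
\begin{equation*}
q_i(\theta_i\mid\cT)\ge2^{-h}.
\end{equation*}
Its data then belong to a list of at most $2^h$ candidates determined by the transcript.

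The building block of our algorithm is a \emph{conversation} about a publicly known price map $\theta\mapsto\lambda(\theta)\in\Lambda$. Fix an integer $J\ge1$ and a quantizer $Q$ on $\Lambda$ with $\norm{Q(\lambda)-\lambda}\le R/\sqrt J$. By the usual volume bound for nets, $Q$ can be chosen with at most $(1+2\sqrt J)^p$ values. Let $\cF_k$ be generated by the first $k$ rounds of the conversation. For $k=0,\dots,K$ define
\begin{equation}\label{eq:conv}
\lambda_i(k)=\E[\lambda(\theta)\mid\cF_k,\theta_i],\qquad
x_i(k)=\E[x_i^\star(\theta)\mid\cF_k,\theta_i],\qquad
M_i(k+1)=Q(\lambda_i(k)).
\end{equation}
The messages $M_i(K+1)$ serve only in the analysis and are not sent. The outcome for agent $i$ is the average $x_i^\lambda=\frac1{K+1}\sum_{k=0}^Kx_i(k)$, which is never communicated.

Algorithm~\ref{alg} runs $J$ conversations side by side. Their price maps are generated beforehand by dual ascent. This step uses the family but not the actual data.

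\begin{algorithm}[t]
\caption{Price agreement}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Off-line:} set $\lambda^1\equiv0$ and $\eta=R/(mG\sqrt J)$, with $G$ as in Assumption~\ref{ass:size}.
\STATE For $j=1,\dots,J-1$ and every possible $\theta$, let $\lambda^{j+1}(\theta)$ be the projection onto $\Lambda$ of $\lambda^j(\theta)+\eta\sum_i g_i(x_i^{\lambda^j}(\theta))$.
\STATE \textbf{On-line:} run the conversations \eqref{eq:conv} about $\lambda^1,\dots,\lambda^J$ in parallel for $K$ rounds, each conditioning on its own messages only.
\STATE Agent $i$ selects $\hat x_i=\frac1J\sum_{j=1}^Jx_i^{\lambda^j}$.
\end{algorithmic}
\end{algorithm}

\subsection{Structural and communication assumptions}
\begin{ass}[Convexity and compactness]\label{ass:convex}
For all $i$ and $\theta_i$, the set $X_i$ is convex and compact, and $f_i$ and the components of $g_i$ are convex.
\end{ass}

\begin{ass}[Slater's condition]\label{ass:slater}
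For all $\theta$, some point in the relative interior of $X_1\times\dots\times X_m$ satisfies the coupling constraints, strictly for those that are not affine. Moreover, $\cP(\theta)$ has an optimal multiplier of norm at most $R/2$.
\end{ass}

By the saddle-point inequality, $\err(x)$ then bounds both $|\sum_if_i(x_i)-f^\star|$ and $\frac R2\norm{[\sum_ig_i(x_i)]_+}$.

\begin{ass}[Coupling]\label{ass:size}
For all $i$, $\theta_i$ and $x_i\in X_i$, we have $\norm{g_i(x_i)}\le G$. For each $r=1,\dots,p$ there is a set $S_r$ of at most $s$ agents, independent of $\theta$, such that $g_{i,r}\equiv0$ for $i\notin S_r$. Here $G>0$ and $2\le s\le m$.
\end{ass}

The choice $s=m$ allows every coupling pattern.

\begin{ass}[Private data]\label{ass:data}
The data $\theta_1,\dots,\theta_m$ are independent and uniform on $\{0,1\}^b$.
\end{ass}

Broadcast rounds relate to time-varying networks as follows. Any $K$ iterations over a given sequence of graphs form a $K$-round protocol, so our lower bounds apply to every network. Conversely, suppose as in \cite{FMGP} that each link of a strongly connected graph is active at least once every $T$ iterations. Labelled agents can then emulate a round by relaying messages for $(m-1)T$ iterations, with no further leakage.

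\subsection{Statement of the main results}
Define
\begin{equation*}
\Gamma_s=\frac{RG\sqrt{m(1-1/s)}}{K+1}.
\end{equation*}

\begin{thm}[Rate of price agreement]\label{thm:upper}
Under Assumptions~\ref{ass:convex}--\ref{ass:data}, for all $K,J\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation*}
\E\err(\hat x)\le\Gamma_s+\frac{2mRG}{\sqrt J},\qquad I(\theta_i;\cT)\le B:=KJp\log(1+2\sqrt J)\quad\text{for all }i.
\end{equation*}
\end{thm}

\begin{thm}[Faster protocols expose agents]\label{thm:lower}
Fix $2\le s\le m$, $K\ge1$, $R,G>0$ and $\delta\in(0,1)$. There is a constant $C=C(m,s,K,\delta)$ such that, for all sufficiently large $b$ and all $p\ge C\log b$, some family of linear programs with zero cost satisfies Assumptions~\ref{ass:convex}--\ref{ass:data} and has the following property. For every $K$-round protocol,
\begin{equation}\label{eq:lower}
\E\err(\hat x)\ge\Gamma_s\left(\E\sqrt{\binom{m-Z}{s}\Big/\binom ms}-\delta\right),
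\end{equation}
where $Z$ is the number of $h$-exposed agents and $h=O(K\log(bK/\delta))$ does not depend on the protocol. For $s=2$, the family needs only $O(m^2K^3\delta^{-2}\log(bK/\delta))$ coupling constraints.
\end{thm}

The constants in $O(\cdot)$ are absolute. For $s\ge3$, our constant $C$ is exponential in $K$. A protocol that exposes nobody has error at least $(1-\delta)\Gamma_s$ on this family, so the constant in Theorem~\ref{thm:upper} is optimal. Since the costs vanish, the difficulty lies in feasibility alone. This supports the suggestion in \cite{FMGP} that finding a Slater point is no easier than optimizing.

For $\alpha\in(0,1]$, let $\mathcal E_b(\alpha)$ be the supremum, over families satisfying Assumptions~\ref{ass:convex}--\ref{ass:data}, of the infimum of $\E\err(\hat x)$ over $K$-round protocols with leakage at most $\alpha(m-1)b$.

\begin{thm}[Privacy--rate trade-off]\label{thm:trade}
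Fix $2\le s\le m$, $K\ge2$, $R,G>0$ and $\alpha\in(0,1]$. Let $b\to\infty$ and let $p=p(b)$ satisfy $p/\log b\to\infty$ and $p/b\to0$. Then
\begin{equation*}
\max\{(1-\alpha)\Gamma_2,\ (1-s\alpha)\Gamma_s\}\le\liminf_{b\to\infty}\mathcal E_b(\alpha)\le\limsup_{b\to\infty}\mathcal E_b(\alpha)\le(1-\alpha)\Gamma_s .
\end{equation*}
The two sides differ by a factor of at most $\sqrt2$, and both tend to $\Gamma_s$ as $\alpha\to0$. For $s=2$,
\begin{equation*}
\lim_{b\to\infty}\mathcal E_b(\alpha)=(1-\alpha)\,\frac{RG\sqrt{m/2}}{K+1}.
\end{equation*}
\end{thm}

The conditional expectations in Algorithm~\ref{alg} are in general expensive to compute. For $s=2$ they can be avoided by combining the proximal max--min step discussed in \cite{FMGP} with a reflection. This gives the Peaceman--Rachford method \cite{LM}.

To describe it, let each agent keep only the components $r$ with $i\in S_r$, and stack the agents' vectors. Let $A$ be the orthogonal projection that replaces each entry by the average of the entries belonging to the same constraint. Put $c=R\sqrt s/(G\sqrt m)$ and $\ell(0)=0$. For $k=0,\dots,K$, agent $i$ computes a saddle point $(x_i(k),\lambda_i(k))$ of
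\begin{equation}\label{eq:prox}
\max_{\lambda_i\ge0}\min_{x_i\in X_i}\Big\{f_i(x_i)+\lambda_i^\top g_i(x_i)-\frac1{2c}\norm{\lambda_i-\ell_i(k)}^2\Big\}.
\end{equation}
If $k<K$, it broadcasts a vector $\tilde u_i(k)$ within distance $\zeta R/\sqrt m$ of $u_i(k)=2\lambda_i(k)-\ell_i(k)$, and the agents set $\ell(k+1)=(2A-I)\tilde u(k)$. The output $\hat x_i$ is the average of $x_i(0),\dots,x_i(K)$.

\begin{prop}\label{prop:pr}
Under Assumptions~\ref{ass:convex}--\ref{ass:size}, for every $\theta$ and $\zeta\in(0,1]$, this scheme satisfies
\begin{equation*}
\err(\hat x)\le\frac{RG\sqrt{sm}}{2(K+1)}+2\zeta KRG\sqrt m ,
\end{equation*}
and each message can be chosen from a fixed set of size at most $(1+6K\sqrt{sm}/\zeta)^p$.
\end{prop}

For $s=2$ the first term equals $\Gamma_2$. The proof is the standard ergodic argument (see \cite{DY}) with a quantization error added, and is given in the Appendix.

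\section{Convergence and Privacy Analysis}\label{sec:analysis}
We prove Theorem~\ref{thm:upper} first. We then establish the relations needed for Theorem~\ref{thm:lower}, and finally combine the two theorems. The following standard fact is used throughout.

\begin{lemma}\label{lem:ind}
Let $U_1,\dots,U_m$ be conditionally independent given $W$, and let $V_i$ be a function of $(U_i,W)$. Then $U_1,\dots,U_m$ are conditionally independent given $(W,V_1,\dots,V_m)$, and the corresponding conditional law of $U_i$ is its law given $(W,V_i)$.
\end{lemma}
\begin{proof}
Given $W$, the pairs $(U_i,V_i)$ have a product law. Conditioning on all second components conditions each factor on its own second component.
\end{proof}

In particular, the pairs $(\theta_i,\omega_i)$ are conditionally independent given $\cT$. Hence the coalition of all agents other than $i$, when it sees the transcript, knows exactly as much about $\theta_i$ as the observer does.

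\subsection{Proof of Theorem~\ref{thm:upper}}
Define $y_i^\star=y_i^\star(\theta)\in\bR^p$ by
\begin{equation*}
y^\star_{i,r}=g_{i,r}(x_i^\star)-\frac1{|S_r|}\sum_{j\in S_r}g_{j,r}(x_j^\star)\quad\text{if }i\in S_r,
\end{equation*}
and $y^\star_{i,r}=0$ otherwise. The point $x^\star$ is feasible, and subtracting a mean does not increase a sum of squares. Therefore
\begin{equation}\label{eq:y}
g_i(x_i^\star)\le y_i^\star,\qquad\sum_iy_i^\star=0,\qquad\sum_i\norm{y_i^\star}^2\le mG^2 .
\end{equation}

We first show that the conversation about any price map $\lambda=\lambda(\theta)$ satisfies
\begin{equation}\label{eq:one}
\E\big[L(x^\lambda,\lambda)-f^\star\big]\le\Gamma_s+\frac{mRG}{\sqrt J}.
\end{equation}
Conditioning on $\theta_i$ fixes $X_i$, $f_i$ and $g_i$. Thus $x_i(k)\in X_i$, and Jensen's inequality gives
\begin{equation*}
f_i(x_i(k))\le\E[f_i(x_i^\star)\mid\cF_k,\theta_i],\qquad g_i(x_i(k))\le\E[y_i^\star\mid\cF_k,\theta_i].
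\end{equation*}
Since $\lambda\ge0$ and conditional expectation is self-adjoint in $L^2$,
\begin{equation}\label{eq:step}
\E\big[L(x(k),\lambda)-f^\star\big]\le\sum_i\E\big[\lambda_i(k)^\top y_i^\star\big].
\end{equation}

For $i=1,\dots,m$ and $k=0,\dots,K$, consider the orthogonal projections of $L^2$ given by
\begin{equation*}
P_{i,k}=\E[\,\cdot\mid\cF_k,M_i(k+1)]-\E[\,\cdot\mid\cF_k].
\end{equation*}
Their ranges are mutually orthogonal. For different $k$, this holds because the range of $P_{i,k}$ consists of $\cF_{k+1}$-measurable variables with zero mean given $\cF_k$. For equal $k$ and different $i$, it holds because the messages $M_i(k+1)$ are conditionally independent given $\cF_k$, by Lemma~\ref{lem:ind}.

The variable $\E[\lambda\mid\cF_k,M_i(k+1)]$ is the best $L^2$ approximation of $\lambda_i(k)$ that is measurable with respect to $\cF_k$ and $M_i(k+1)$. Comparison with $M_i(k+1)$ shows that it is within $R/\sqrt J$ of $\lambda_i(k)$ in $L^2$. We substitute it in \eqref{eq:step}. By \eqref{eq:y} this costs at most $mRG/\sqrt J$, and subtracting $\E[\lambda\mid\cF_k]$ from every price leaves the sum unchanged. Hence
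\begin{equation}\label{eq:step2}
\E\big[L(x(k),\lambda)-f^\star\big]\le\sum_i\E\big[(P_{i,k}\lambda)^\top P_{i,k}y_i^\star\big]+\frac{mRG}{\sqrt J}.
\end{equation}

If numbers $a_1,\dots,a_m$ sum to zero and at most $s$ of them are nonzero, then $a_i^2\le(s-1)\sum_{j\ne i}a_j^2$, that is, $a_i^2\le(1-1/s)\sum_ja_j^2$. Apply this to $a_j=P_{i,k}y^\star_{j,r}$ for each $r$. Bessel's inequality then yields
\begin{equation*}
\sum_{i,k}\E\norm{P_{i,k}y_i^\star}^2\le\Big(1-\frac1s\Big)\sum_j\sum_{i,k}\E\norm{P_{i,k}y_j^\star}^2\le\Big(1-\frac1s\Big)mG^2,
\end{equation*}
and also $\sum_{i,k}\E\norm{P_{i,k}\lambda}^2\le R^2$. Average \eqref{eq:step2} over $k$. The Cauchy--Schwarz inequality and the convexity of $L(\cdot,\lambda)$ give \eqref{eq:one}.

Now fix $\theta$ and write $r^j=\sum_ig_i(x_i^{\lambda^j})$, so that $\norm{r^j}\le mG$. Define $\lambda^{J+1}$ by the rule of step~2. For every $\bar\lambda\in\Lambda$, nonexpansiveness of the projection gives, as in \cite{Zin},
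\begin{equation*}
2\eta(\bar\lambda-\lambda^j)^\top r^j\le\norm{\bar\lambda-\lambda^j}^2-\norm{\bar\lambda-\lambda^{j+1}}^2+\eta^2m^2G^2 .
\end{equation*}
Summing, we obtain $\sum_j(\bar\lambda-\lambda^j)^\top r^j\le mRG\sqrt J$. By convexity,
\begin{equation*}
\err(\hat x)\le\max_{\bar\lambda\in\Lambda}\frac1J\sum_jL(x^{\lambda^j},\bar\lambda)-f^\star\le\frac1J\sum_j\big(L(x^{\lambda^j},\lambda^j)-f^\star\big)+\frac{mRG}{\sqrt J}.
\end{equation*}
Taking expectations and using \eqref{eq:one} proves the error bound.

Given the data $\theta_{-i}$ of the other agents, the transcript is determined by the messages of agent $i$, which together take at most $2^B$ values. By independence, $I(\theta_i;\cT)\le I(\theta_i;\cT\mid\theta_{-i})\le B$.\qed

\subsection{Information relations}\label{sec:info}
Fix $\gamma\in(0,1)$ and let $N$ be the smallest power of two with $2\gamma^2N\ge b+1$. In particular $1/N\le\gamma$. Assume that $b$ is so large that $N^2\le2^b$, write $[N]=\{1,\dots,N\}$, and put
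\begin{equation}\label{eq:h}
h=(K+2)\log N .
\end{equation}
The next lemma is the standard existence result for strong extractors, in the sense of \cite{NZ}.

\begin{lemma}\label{lem:ext}
There is a map $H:\{0,1\}^b\times[N]\to[N]$ such that every measure $\mu$ on $\{0,1\}^b$ with total mass at most $1$ and atoms at most $N^{-2}$ satisfies
\begin{equation}\label{eq:ext}
\frac1N\sum_{u,v\in[N]}\Big[\mu\{\vartheta:H(\vartheta,u)=v\}-\frac1N\Big]_+\le\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Choose $H$ uniformly at random. Fix $Y\subseteq\{0,1\}^b$ with $|Y|=N^2$, and $W\subseteq[N]^2$. The fraction of pairs $(\vartheta,u)\in Y\times[N]$ with $(u,H(\vartheta,u))\in W$ is an average of $N^3$ independent indicators and has mean $|W|/N^2$. By Hoeffding's inequality, it exceeds its mean by more than $\gamma$ with probability at most $e^{-2\gamma^2N^3}\le e^{-(b+1)N^2}$. There are at most $2^{(b+1)N^2}$ pairs $(Y,W)$, so some $H$ avoids all these events. Maximizing over $W$ gives \eqref{eq:ext} for the uniform law on any such $Y$.

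Every admissible $\mu$ is dominated by a probability measure with atoms at most $N^{-2}$, and the latter is a convex combination of these uniform laws. The left side of \eqref{eq:ext} is convex and nondecreasing in $\mu$, which completes the proof.
\end{proof}

A \emph{walk} is a sequence of agents $(i_1,i_2,\dots)$ in which consecutive entries differ. Its \emph{pointers} are defined as follows: $z_1\in[N]$ encodes the first $\log N$ bits of $\theta_{i_1}$, and
\begin{equation*}
z_{t+1}=H(\theta_{i_{t+1}},z_t).
\end{equation*}
The agents can publish one pointer per round. The following result says that they cannot gain even one round on this schedule unless a member of the walk is exposed.

\begin{prop}\label{prop:chain}
Under Assumption~\ref{ass:data}, consider a $K$-round protocol and a walk $(i_1,\dots,i_{K+2})$. Let $\xi$ be a probability vector on $[N]$ selected by agent $i_{K+2}$ after round $K$. Then
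\begin{equation*}
\E\big[\xi(z_{K+1})\,\one\{\text{no agent of the walk is $h$-exposed}\}\big]\le(2K+1)\gamma .
\end{equation*}
\end{prop}
\begin{proof}
Let $U_i=(\theta_i,\omega_i)$. For $t=1,\dots,K+1$, let $W_t$ consist of $\omega_0$, the messages of rounds $1,\dots,t-1$, and $z_1,\dots,z_{t-1}$. To pass from $W_t$ to $W_{t+1}$, each agent $i$ adds a function of $(U_i,W_t)$, namely $M_i(t)$ and, if $i=i_t$, also $z_t$. By Lemma~\ref{lem:ind}, the $U_i$ are conditionally independent given any $W_t$. Since $i_{t+1}\ne i_t$, the same lemma shows that the law of $U_{i_{t+1}}$ given $W_{t+1}$ equals its law given
\begin{equation*}
D_t=(W_t,M_{i_{t+1}}(t)).
\end{equation*}

For $t\le K$, let $F_t$ be the event that the realized value of $\theta_{i_{t+1}}$ has conditional probability greater than $N^{-2}$ given $D_t$. This event is determined by $(U_{i_{t+1}},W_t)$. Let $\chi_{i,t}$ be the indicator that no event $F_\tau$ with $\tau<t$ and $i_{\tau+1}=i$ occurs. Both $\chi_{i,t}$ and, for $t\le K$, $\chi_{i,t+1}$ are functions of $(U_i,W_t)$. Define
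\begin{equation*}
\rho_t(v)=\E\big[\chi_{i_t,t}\one\{z_t=v\}\mid W_t\big],\qquad
r_t=\sum_v\Big[\rho_t(v)-\frac1N\Big]_+,\qquad
\varepsilon_t=\E\Big[r_t\prod_{i\ne i_t}\chi_{i,t}\Big].
\end{equation*}
As $z_1$ is uniform and independent of $\omega_0$, we have $\varepsilon_1=0$. We claim that
\begin{equation}\label{eq:rec}
\varepsilon_{t+1}\le\varepsilon_t+\gamma,\qquad t=1,\dots,K.
\end{equation}

Put $j=i_{t+1}$ and $\mu(\vartheta)=\E[\chi_{j,t+1}\one\{\theta_j=\vartheta\}\mid D_t]$. By the definition of $F_t$, all atoms of $\mu$ are at most $N^{-2}$. Let
\begin{equation*}
d(u)=\sum_v\Big[\mu\{\vartheta:H(\vartheta,u)=v\}-\frac1N\Big]_+ .
\end{equation*}
For each $u$ this is a function of $(U_j,W_t)$. Lemma~\ref{lem:ext} gives $\frac1N\sum_ud(u)\le\gamma$. Also, $d(u)$ is at most the mass of $\mu$, which is at most $\E[\chi_{j,t}\mid D_t]$. Writing $\bar d(u)=\E[d(u)\mid W_t]$ and $\bar\chi_i=\E[\chi_{i,t}\mid W_t]$, we deduce
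\begin{equation}\label{eq:mix}
\sum_u\rho_t(u)\bar d(u)\le\frac1N\sum_u\bar d(u)+r_t\max_u\bar d(u)\le\gamma+r_t\bar\chi_j .
\end{equation}

The pointer $z_t$ is part of $W_{t+1}$, and $U_j$ has the same law given $W_{t+1}$ as given $D_t$. Hence $\rho_{t+1}(v)=\mu\{\vartheta:H(\vartheta,z_t)=v\}$, and so $r_{t+1}=d(z_t)$. Moreover, $\chi_{i,t+1}=\chi_{i,t}$ for $i\ne j$. Conditional independence given $W_t$ and \eqref{eq:mix} now give
\begin{align*}
\varepsilon_{t+1}
&=\E\Big[\sum_u d(u)\,\chi_{i_t,t}\one\{z_t=u\}\prod_{i\ne i_t,j}\chi_{i,t}\Big]\\
&=\E\Big[\sum_u\bar d(u)\rho_t(u)\prod_{i\ne i_t,j}\bar\chi_i\Big]
\le\gamma+\E\Big[r_t\prod_{i\ne i_t}\bar\chi_i\Big]=\gamma+\varepsilon_t ,
\end{align*}
which is \eqref{eq:rec}.

The vector $\xi$ is a function of $(U_{i_{K+2}},W_{K+1})$, and $i_{K+2}\ne i_{K+1}$. Conditioning on $W_{K+1}$ and on all $U_i$ with $i\ne i_{K+1}$, we find
\begin{equation}\label{eq:guess}
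\E\big[\xi(z_{K+1})\one\{\text{no }F_t\text{ occurs}\}\big]
=\E\Big[\sum_v\xi(v)\rho_{K+1}(v)\prod_{i\ne i_{K+1}}\chi_{i,K+1}\Big]\le\frac1N+K\gamma .
\end{equation}

It remains to compare $F_t$ with exposure. Fix a probability kernel representing the law of $\theta_j$ given $D_t$, where again $j=i_{t+1}$. The variable $D_t$ is determined by $\cT$ and $z_1,\dots,z_{t-1}$. List all $\vartheta$ to which the kernel gives mass greater than $N^{-2}$ for at least one of the $N^{t-1}$ values of these pointers. The list depends only on $\cT$, has at most $N^{K+1}$ entries, and contains $\theta_j$ on $F_t$. Summing $q_j(\vartheta\mid\cT)$ over the entries for which it is less than $2^{-h}$ gives
\begin{equation*}
\bP(F_t\text{ occurs and $j$ is not $h$-exposed})\le N^{K+1}2^{-h}=1/N .
\end{equation*}
Adding these $K$ probabilities to \eqref{eq:guess} gives the bound $(K+1)/N+K\gamma\le(2K+1)\gamma$.
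\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\gamma=\delta^2/(8(K+1))$, $\kappa=\delta/(4(K+1))$ and $\nu=s-1$, and take $N$, $h$ and $H$ from Section~\ref{sec:info}. Then $\log N=O(\log(bK/\delta))$, so $h$ in \eqref{eq:h} has the stated size.

The family describes a supply chain. To deliver a bundle of goods, an agent must order another bundle, and the recipe depends on its private data.

\emph{Bundles.} There are unit vectors $v_1,\dots,v_N\in\bR^d_+$ with
\begin{equation}\label{eq:code}
0\le v_u^\top v_{u'}\le\kappa\quad(u\ne u'),\qquad d=O(\kappa^{-2}\log N).
\end{equation}
To see this, consider words of length $l=\lceil\kappa^{-1}\log N\rceil$ over $q=\lceil6/\kappa\rceil$ letters. By Chernoff's bound, a random word agrees with a given one in at least $\kappa l$ places with probability at most $(e/(q\kappa))^{\kappa l}\le1/N$. Thus $N$ words with fewer pairwise agreements can be chosen greedily. Represent each by the indicator of its $l$ pairs (place, letter), divided by $\sqrt l$.

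\emph{The linear programs.} For each set $S$ of $s$ agents we make the following construction, with separate variables and constraints. All walks lie in $S$, and we omit $S$ from the notation. Write $z_w$ for the last pointer of a walk $w$, and $wj$ for its extension by agent $j$. Each walk has $\nu$ extensions.

For each walk $w$ of length $2,\dots,K+2$, its last agent chooses a probability vector $x_w$ on $[N]$. The set $X_i$ is the product of the simplices assigned to agent $i$ over all $S$, and $f_i=0$. For a walk $w$ with last agent $i$, define the order
\begin{equation*}
o_w=\begin{cases}v_{z_w}&\text{if $w$ has length }1,\\ \sum_ux_w(u)\,v_{H(\theta_i,u)}&\text{otherwise.}\end{cases}
\end{equation*}
For each walk $w$ of length $t=1,\dots,K+1$, impose the $d$ coupling constraints
\begin{equation}\label{eq:market}
e_w:=a_t\Big((1-\kappa)\,o_w-\frac1\nu\sum_j\sum_ux_{wj}(u)\,v_u\Big)\le0,
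\end{equation}
where $j$ ranges over the extensions of $w$ and
\begin{equation*}
a_t=a\,\nu^{-(t-1)/2},\qquad a^2=\frac{G^2\nu}{(K+1)\,s\binom{m-1}{s-1}} .
\end{equation*}
The term with $o_w$ belongs to the function $g_i$ of the last agent of $w$, and the term with $x_{wj}$ belongs to $g_j$. Thus $g_i$ depends only on $\theta_i$ and $x_i$, and each constraint involves $s$ agents. There are $\binom ms s d\sum_{t=0}^K\nu^t$ constraints, which is $m(m-1)(K+1)d$ for $s=2$. This gives the stated bounds on $p$. Larger values of $p$ are reached by adding constraints $0\le0$.

\emph{The assumptions hold.} Let $i\in S$. Of the $s\nu^{t-1}$ walks of length $t$, exactly $\nu^{t-1}$ end at $i$. Convex combinations of bundles have norm at most one, so
\begin{equation*}
\norm{g_i(x_i)}^2\le\binom{m-1}{s-1}\sum_{t=1}^{K+1}\Big(\nu^{t-1}a_t^2+\nu^t\frac{a_t^2}{\nu^2}\Big)=G^2 .
\end{equation*}
For Slater's condition, put $\tau_t=\kappa N^{t-K-1}$. For $w$ of length $t$, let $x_{wj}$ be the mixture of the point mass at $z_w$, with weight $1-\tau_t$, and the uniform law, with weight $\tau_t$. This point lies in the relative interior. Let $\bar v=\frac1N\sum_uv_u$. Every bundle is at most $N\bar v$ componentwise, whence
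\begin{equation*}
(1-\kappa)o_w\le(1-\kappa)v_{z_w}+\tau_{t-1}N\bar v\le(1-\tau_t)v_{z_w}+\tau_t\bar v .
\end{equation*}
This is \eqref{eq:market}. All constraints are affine, $f^\star=0$, and zero is an optimal multiplier. Assumptions~\ref{ass:convex}--\ref{ass:size} follow.

\emph{The violation.} Let $(x_w)$ be the output of a protocol. Put $\xi_w=1$ for walks of length one, and $\xi_{wj}=x_{wj}(z_w)$. By \eqref{eq:code} and the definition of the pointers,
\begin{equation*}
v_{z_w}^\top o_w\ge\xi_w,\qquad v_{z_w}^\top\sum_ux_{wj}(u)v_u\le\xi_{wj}+\kappa .
\end{equation*}
Let $\bar\xi_{S,t}$ be the average of $\xi_w$ over the walks of length $t$ in $S$. Since $s\nu^{t-1}a_t^2=sa^2$,
\begin{equation}\label{eq:tele}
\sum_{t=1}^{K+1}\sum_{|w|=t}a_tv_{z_w}^\top e_w\ge sa^2\sum_{t=1}^{K+1}\big(\bar\xi_{S,t}-\bar\xi_{S,t+1}-2\kappa\big)=sa^2\Big(1-\frac\delta2-\bar\xi_{S,K+2}\Big).
\end{equation}

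Let $\cS$ be the random collection of sets $S$ with no $h$-exposed member, and put
\begin{equation*}
\phi=\frac{|\cS|}{\binom ms}=\frac{\binom{m-Z}s}{\binom ms},\qquad\psi=\frac1{\binom ms}\sum_{S\in\cS}\bar\xi_{S,K+2}\le\phi .
\end{equation*}
Suppose that $\cS\ne\emptyset$. Consider the nonnegative vector with blocks $a_tv_{z_w}$ for $S\in\cS$ and zero blocks elsewhere. Its squared norm is $|\cS|(K+1)sa^2$. Rescale it to norm $R$ and use it as $\lambda$ in the definition of $\err$. Since $Ra\big(s\binom ms/(K+1)\big)^{1/2}=\Gamma_s$, inequality \eqref{eq:tele} gives
\begin{equation*}
\err(\hat x)\ge\Gamma_s\Big(\Big(1-\frac\delta2\Big)\sqrt\phi-\frac\psi{\sqrt\phi}\Big)\ge\Gamma_s\Big(\sqrt\phi-\frac\delta2-\sqrt\psi\Big).
\end{equation*}
The final bound also holds when $\cS=\emptyset$. Proposition~\ref{prop:chain}, averaged over sets and walks, gives $\E\psi\le(2K+1)\gamma\le\delta^2/4$. Hence $\E\sqrt\psi\le\delta/2$, and \eqref{eq:lower} follows.\qed

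\subsection{Proof of Theorem~\ref{thm:trade}}
For the lower bound, fix $\delta$ and let $\iota_i=\log(2^bq_i(\theta_i\mid\cT))$, so that $\E\iota_i=I(\theta_i;\cT)$. If agent $i$ is $h$-exposed, then $\iota_i\ge b-h$. Since $t\log(1/t)\le1$ on $[0,1]$, we also have
\begin{equation*}
\E[-\iota_i]_+=\E\sum_\vartheta q_i(\vartheta\mid\cT)\Big[\log\frac1{2^bq_i(\vartheta\mid\cT)}\Big]_+\le1 .
\end{equation*}
Therefore, for large $b$, every protocol with leakage at most $\alpha(m-1)b$ satisfies
\begin{equation*}
\E Z\le\frac{\alpha(m-1)b+m}{b-h}=\alpha(m-1)+o(1).
\end{equation*}
Apply Theorem~\ref{thm:lower} twice, with $2$ and with $s$ agents per constraint. Both families are admissible for large $b$. For $0\le Z\le m$ we have
\begin{equation*}
\sqrt{\binom{m-Z}2\Big/\binom m2}\ge1-\frac Z{m-1},\qquad
\sqrt{\binom{m-Z}s\Big/\binom ms}\ge1-\frac{sZ}m .
\end{equation*}
The first inequality follows from $\frac{m-Z}m\ge\frac{m-Z-1}{m-1}$. The second follows from $\sqrt\phi\ge\phi$ and a union bound for a random set of $s$ agents. Letting $b\to\infty$ and then $\delta\to0$ proves the lower bound.

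For the upper bound, fix $J$ and consider the following two-round protocol. Agents $1,\dots,m-1$ first publish their data. Agent $m$ then selects $x_m^\star(\theta)$ and publishes a vector $\tilde g$ within $G/\sqrt J$ of $g_m(x_m^\star)$, taken from a net with at most $(1+2\sqrt J)^p$ points. The others, using a common rule for ties, minimize $\sum_{i<m}f_i(x_i)$ over their local sets subject to
\begin{equation*}
\Big\|\Big[\tilde g+\sum_{i<m}g_i(x_i)\Big]_+\Big\|\le G/\sqrt J .
\end{equation*}
Their part of $x^\star$ is feasible for this problem. The error is therefore at most $2RG/\sqrt J$, and the leakage is at most $(m-1)b+B$.

Use the common seed to run this protocol with probability $\alpha'=\alpha-mB/((m-1)b)$, and Algorithm~\ref{alg} otherwise. Since $p/b\to0$, we have $\alpha'\to\alpha$, so $\alpha'\ge0$ for large $b$. The leakage is at most $\alpha'(m-1)b+mB=\alpha(m-1)b$. By Theorem~\ref{thm:upper}, the expected error on every family is at most $(1-\alpha')\Gamma_s+2mRG/\sqrt J$. Let $b\to\infty$ and then $J\to\infty$. The remaining claims follow from $\Gamma_2\le\Gamma_s\le\sqrt2\,\Gamma_2$.\qed

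\section{Examples}\label{sec:example}
We first evaluate the bounds for $m=s=100$, the fleet size in the charging example of \cite{FMGP}, with target error $RG/100$. For large $J$, Algorithm~\ref{alg} meets the target in $1000$ rounds, with a leakage bound independent of $b$. Proposition~\ref{prop:pr}, with small $\zeta$, guarantees it in $5000$ rounds. If only $69$ rounds are available, Theorem~\ref{thm:trade} requires $(1-\alpha)\sqrt{50}/70\le1/100$. In the worst case, more than $90\%$ of the data of $99$ agents must then leak. This last statement concerns the asymptotic regime of the theorem, and not the particular charging problem of \cite{FMGP}.

The second example shows that independence is needed for the factor $\sqrt m$. Let $m$ be even, and take the two-agent family of Theorem~\ref{thm:lower} with bound $mG/2$ in place of $G$. Replace each agent by $m/2$ copies that hold the same data, and divide its coupling function by $m/2$. The coupling functions are affine, so averaging the decisions within each group turns any protocol for the $m$ agents into a two-agent protocol with the same transcript and error. If nobody is exposed, the expected error is thus at least $(1-\delta)mRG/(2(K+1))$. This matches Proposition~\ref{prop:pr} for $s=m$.

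\section{Concluding remarks}\label{sec:conclusion}
For independent data of large size, we determined the best worst-case rate that agents can reach in broadcast rounds without exposing themselves. Exchanging prices attains it. We also determined what a given amount of disclosure buys, exactly for constraints between pairs of agents and within a factor $\sqrt2$ in general.

The lower bounds concern an observer that reads all messages and has unlimited computing power. They do not rule out faster methods based on computational cryptography, or on secure channels with an honest majority \cite{BGW}. Three questions remain open: the exact curve for $s\ge3$, its dependence on the topology of a sparse network, and an efficient implementation of Algorithm~\ref{alg} when many agents share each resource.

\appendix
\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:pr}]
A saddle point of \eqref{eq:prox} exists because $X_i$ is compact and the objective is convex in $x_i$ and strongly concave in $\lambda_i$. It satisfies $\lambda_i=[\ell_i+cg_i(x_i)]_+$. Put $y_i=(\lambda_i-\ell_i)/c$, so that $y_i\ge g_i(x_i)$ and $\lambda_i^\top y_i=\lambda_i^\top g_i(x_i)$. Minimality of $x_i$ and \eqref{eq:y} give
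\begin{equation*}
f_i(x_i)+\lambda_i^\top y_i\le f_i(x_i^\star)+\lambda_i^\top y_i^\star .
\end{equation*}
Fix $\lambda\in\Lambda$ and let $\bar\lambda$ be the stack of the agents' copies of it. Then $\norm{\bar\lambda}^2\le sR^2$, $A\bar\lambda=\bar\lambda$ and $Ay^\star=0$. Put $\ell^\circ=\bar\lambda-cy^\star$ and $u^\circ=\bar\lambda+cy^\star$. Since $\ell(k)=\lambda(k)-cy(k)$ and $u(k)=\lambda(k)+cy(k)$,
\begin{equation}\label{eq:prstep}
L(x(k),\lambda)-f^\star\le-(\lambda(k)-\bar\lambda)^\top(y(k)-y^\star)=\frac{d_k^2-\norm{u(k)-u^\circ}^2}{4c},
\end{equation}
where $d_k=\norm{\ell(k)-\ell^\circ}$. Note that $d_0^2\le sR^2+c^2mG^2=2sR^2$.

The isometry $2A-I$ maps $u^\circ$ to $\ell^\circ$. For $k<K$ we thus have $d_{k+1}\le\norm{u(k)-u^\circ}+\zeta R$, and hence
\begin{equation*}
\norm{u(k)-u^\circ}^2\ge d_{k+1}^2-2\zeta Rd_{k+1}.
\end{equation*}
Componentwise, $u_i=|\ell_i+cg_i(x_i)|+cg_i(x_i)$, so $\norm{u(k)}\le\norm{\ell(k)}+2R\sqrt s$. By induction $\norm{\ell(k)}\le3kR\sqrt s$, and therefore $d_k\le5kR\sqrt s$ for $k\ge1$. Averaging \eqref{eq:prstep} over $k=0,\dots,K$ and using convexity, we obtain
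\begin{equation*}
L(\hat x,\lambda)-f^\star\le\frac{2sR^2}{4c(K+1)}+\frac{5\zeta KR^2\sqrt s}{4c}\le\frac{RG\sqrt{sm}}{2(K+1)}+2\zeta KRG\sqrt m .
\end{equation*}
Maximizing over $\lambda\in\Lambda$ gives the error bound. Finally, $\norm{u_i(k)}\le3KR\sqrt s$ for $k<K$, and this ball has a $(\zeta R/\sqrt m)$-net of the stated size.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aar} S.~Aaronson. The complexity of agreement. \emph{Proc. STOC}, 2005.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
\bibitem{AKZ} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617, 2019.
\bibitem{Aum} R.~J. Aumann. Agreeing to disagree. \emph{Annals of Statistics}, 4, 1976.
\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{Proc. STOC}, 1988.
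\bibitem{DY} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{DP} S.~Dziembowski and K.~Pietrzak. Intrusion-resilient secret sharing. \emph{Proc. FOCS}, 2007.
\bibitem{FMGP} A.~Falsone, K.~Margellos, S.~Garatti, and M.~Prandini. Dual decomposition for multi-agent distributed optimization with coupling constraints. \emph{Automatica}, 84, 2017.
\bibitem{GP} J.~Geanakoplos and H.~Polemarchakis. We can't disagree forever. \emph{Journal of Economic Theory}, 28, 1982.
\bibitem{HE} M.~Hale and M.~Egerstedt. Cloud-enabled differentially private multi-agent optimization with constraints. arXiv:1507.04371, 2015.
\bibitem{HTP} S.~Han, U.~Topcu, and G.~J. Pappas. Differentially private distributed constrained optimization. arXiv:1411.4105, 2014.
\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. \emph{Proc. SODA}, 2020.
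\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM Journal on Numerical Analysis}, 16, 1979.
\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Improved convergence rates for distributed resource allocation. arXiv:1706.05441, 2017.
\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22, 1993.
\bibitem{NZ} N.~Nisan and D.~Zuckerman. Randomness is linear in space. \emph{Journal of Computer and System Sciences}, 52, 1996.
\bibitem{SPCZ} S.~Salgia, N.~Pavlovic, Y.~Chi, and Q.~Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.
\bibitem{SBB} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291, 2018.
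\bibitem{STU} A.~Smith, A.~Thakurta, and J.~Upadhyay. Is interaction necessary for distributed private learning? \emph{Proc. IEEE Symposium on Security and Privacy}, 2017.
\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3, 1987.
\bibitem{YRK} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{Proc. ICML}, 2003.
\end{thebibliography}

\end{document}
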